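# The geometric representation of HDLSS noise with independent components: the optimal rate n/d without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

High Dimension, Low Sample Size (HDLSS) noise is approximately a randomly rotated simplex. We prove a version of this statement for the entire joint distribution of $n$ noise vectors in dimension $d$. Suppose that the components are independent, standardized and uniformly sub-Gaussian, and contain a Gaussian error of any fixed positive variance. Up to one common rotation, the lines spanned by the vectors are within Hellinger distance $Cn/d$ of independent uniform lines that are also independent of the lengths. No symmetry or moment matching is needed. For identically distributed components with nonzero skewness or excess kurtosis, the order $n/d$ is exact. In contrast, the oriented directions of skewed, identically distributed components are non-uniform already at $n\asymp\sqrt d$. For $n\le d^{1-\varepsilon}$, the results extend to any common component law that has all moments and dominates a uniform law. As a consequence, in a spiked model with such noise and with symmetric scores independent of it, the joint law of all sample eigenvalues and all angles to the spike directions depends on the noise distribution, up to $Cn/d$, only through the law of its length.

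*Keywords:* Principal Component Analysis, high dimension low sample size, geometric representation, Hellinger distance, skewness, spiked covariance model

## 1. Introduction

Principal component analysis (PCA) of HDLSS data is insensitive to the distribution of the noise. The usual explanation is the geometric representation of Hall, Marron and Neeman [1]: for fixed $n$ and growing $d$, noise vectors become orthogonal and of equal length. Jung, Sen and Marron [2] found the limit laws of PCA at the boundary between consistency and strong inconsistency, where the noise enters through a single number. They conjectured a similar conclusion when $n$ grows with $d\gg n$. This raises a general question: how much of the noise distribution can PCA see, and from what sample size on?

Limits of the leading eigenvalues and angles for growing $n$ are known [3, 4, 5], and the fixed $n$ theory continues to be refined [6]. Universality theorems such as [7, 8] compare boundedly many eigenvalues or eigenvector components at a time. A different line of work approximates the whole matrix of inner products in total variation. For Gaussian data, an approximation by independent Gaussian entries holds exactly when $n^3=o(d)$ [9, 10]. The closest published result to ours is that of Bubeck and Ganguly [11]. They prove this approximation for the off-diagonal entries when the components are i.i.d. and log-concave and $n^3\log^2d=o(d)$.

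We use the geometric representation itself as the approximation. Let $Z=[Z_1,\dots,Z_n]$ be the $d\times n$ noise matrix. Let $\theta_a$ be uniform unit vectors and $\epsilon_a$ uniform signs, independent of each other and of $Z$. Define three Gram matrices:

$$G=(Z_a'Z_b),\qquad G^\pm=(\epsilon_a\epsilon_bZ_a'Z_b),\qquad G^\circ=(|Z_a||Z_b|\,\theta_a'\theta_b).$$

The matrix $G$ describes the sample up to a common rotation. The matrix $G^\pm$ also forgets the orientation of each observation, as the sample covariance matrix $ZZ'/n$ does. In $G^\circ$ only the lengths remain.

Suppose the components are independent, standardized and uniformly sub-Gaussian, and contain a Gaussian error. Write $H$ for the Hellinger distance between laws, and $\beta=E(Z_1'Z_2)^3$ for Mardia's skewness. We prove

$$H(G^\pm,G^\circ)\le C\frac nd,\qquad H(G,G^\circ)\le C\Big(\frac{n\beta}{d^{3/2}}+\frac nd\Big).\tag{1}$$

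The first bound is the main result. For skewed i.i.d. components and $\sqrt d\ll n\ll d$, a test distinguishes $G$ from $G^\circ$ with probability tending to one. Yet once the $n$ orientations are forgotten, no test has asymptotic power above its level.

The proof replaces one row of $Z$ at a time, as in Lindeberg's method. Each replacement is bounded by a second moment calculation for a hidden direction, as in [12, 13], with a small deviation argument from [14]. The central step shows that the forgotten signs cannot be recovered. It resembles information percolation [15], but the inner products here are not conditionally independent given the signs. We handle this by a recursion that uses up only one Gaussian row at each level. The lower bounds use harmonic statistics of the kind introduced in [16].

Section 2 describes the identically distributed case. Section 3 states and proves the general result, and Section 4 applies it to PCA.

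## 2. Range of sample sizes for identically distributed components

For laws with densities $p,q$, put $H=\|\sqrt p-\sqrt q\|_2$. The total variation distance lies between $H^2/2$ and $H$. The metric $H$ does not increase when the same randomized map is applied to both laws.

Assume for now that the entries of $Z$ are i.i.d. from a fixed law $\mu$ with mean zero, variance one and cumulants $\kappa_j$. We use either of two conditions.

- **(a1)** The law is the convolution of some law with $N(0,t_0)$, where $t_0>0$, and $\int e^{x^2/B}d\mu\le2$.
- **(a2)** The law has all moments and dominates a positive multiple of Lebesgue measure on some interval.

Condition (a1) allows any bounded law, even a discrete one, observed with Gaussian error. Condition (a2) includes the standardized uniform, gamma and lognormal laws.

**Theorem 1.** *Let $(\kappa_3,\kappa_4)\ne(0,0)$ and $d\ge6$. Assume either (a1) and $2\le n\le d$, or (a2) and $2\le n\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Then*

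$$H(G^\pm,G^\circ)\asymp\frac nd,\qquad
H(G,G^\circ)\asymp\begin{cases}\min(1,n/\sqrt d),&\kappa_3\ne0;\\ n/d,&\kappa_3=0,\end{cases}$$

*with constants depending only on $\mu$ and $\varepsilon$. The upper bounds also hold when $\kappa_3=\kappa_4=0$.*

Thus, under (a1) with $(\kappa_3,\kappa_4)\neq(0,0)$, the condition $d\gg n$ of [2, Remark 2] is necessary and sufficient for $H(G^\pm,G^\circ)\to0$.

*Remark 1.* Some smoothness is necessary. If the entries are $\pm1$, then $G^\pm$ is discrete and its distance from $G^\circ$ is maximal for every $n\ge2$.

## 3. The representation for independent components

### 3.1. Statement and preliminaries

From now on the entries of $Z$ are independent, and those in row $i$ have a law $\mu_i$ with mean zero, variance one and cumulants $\kappa_{j,i}$. Then $\beta=\sum_i\kappa_{3,i}^2$.

**Theorem 2.** *If every $\mu_i$ satisfies (a1) with the same $t_0$ and $B$, then (1) holds for all $n$ and $d$. For $n\ge2$ and $d\ge3$, also*

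$$H(G,G^\circ)\ge c\min(1,n\beta d^{-3/2}).$$

*The constants depend only on $t_0$ and $B$.*

The upper bounds are proved in three steps. We first turn a fixed fraction of the rows into Gaussian rows. We then make the other rows symmetric, and finally make the directions uniform.

In Sections 3.2–3.4, positive constants $c,C$ depend only on $t_0,B$. Since $H\le\sqrt2$, we may assume that $n/d$ is below a small constant, chosen last. In particular $d$ is large. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

Let $V,\tilde V$ be independent uniform $N\times p$ matrices with orthonormal columns, where $p$ is bounded, and put $\rho=V'\tilde V$. Each entry of $\rho$ is distributed as a coordinate of a uniform unit vector. Hence, for $n/N$ small,

$$P(\|\rho\|>u)\le Ce^{-cNu^2},\qquad E\big[\|\rho\|^je^{Cn\|\rho\|^2}\big]\le C_jN^{-j/2}.\tag{2}$$

We also use two classical facts about the standard Gaussian measure $\gamma$.

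- *Nelson's inequality* [17]. The Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2(\gamma)$ to $L^q(\gamma)$, $q\ge2$. In particular, $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for polynomials of degree at most $j$.
- *Ehrhard's inequality* [18]. If $f$ is convex, then $u\mapsto\Phi^{-1}(\gamma\{f\le u\})$ is concave, where $\Phi$ is the normal distribution function.

### 3.2. Creating Gaussian rows

Put $t=\min(t_0/2,1/100)$.

**Lemma 1.** *There are a constant $K$ and a $d\times n$ matrix $\tilde Z$ with independent standardized entries, identically distributed along each row, such that:*

*(i) $D=\lfloor d/K\rfloor$ rows are Gaussian;*

*(ii) the law $\nu_i$ of each other row is the convolution of $N(0,t)$ with a law on $[-C,C]$;*

*(iii) the sum of the squared third cumulants is $\beta$;*

*(iv) $\tilde G=\tilde Z'\tilde Z$ satisfies $H(G,\tilde G)\le Cn/d$.*

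*Proof.* **Construction.** For a law with infinite support, the vector of the first six moments is interior to the convex hull of the curve $(x,\dots,x^6)$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with integral zero.

Write $\mu_i=\mu_i'*N(0,t)$. As $\mu_i$ ranges over the standardized laws satisfying (a1), the moment vectors of $\mu_i'$ form a compact set of interior points. A fixed neighborhood of this set therefore lies in the hull of finitely many points of the curve. Consequently there is $\delta>0$ such that any change of at most $\delta$ in $\kappa_{3,i},\dots,\kappa_{6,i}$ is realized by a standardized law of the form (ii).

Divide the rows into $D$ groups with sizes in $[K,2K)$. In each group, make the row with the smallest $|\kappa_3|$ Gaussian. Share its $\kappa_4$ and $\kappa_6$ equally among the other rows. Multiply their third cumulants by a common factor, at most $\sqrt{K/(K-1)}$, that restores $\sum\kappa_3^2$. These changes are $O(1/K)$, so they are possible for large $K$. They preserve

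$$\sum\kappa_3^2,\qquad\sum\kappa_4,\qquad\sum\kappa_6\tag{3}$$

in each group. It suffices to show that replacing one group moves the Gram matrix by at most $Cn/d^2$.

**A hidden subspace.** Let the group have $p$ rows. After division by $\sqrt t$, every entry has an independent standard Gaussian summand. Let $X^{(1)},X^{(2)}$ be the $p\times n$ matrices left when these summands are removed from the old and the new group.

The other $d-p$ rows have the form $Y+\Gamma_0$, with $\Gamma_0$ standard Gaussian. Rotate the columns of $Y$ into the first $n$ coordinates. This writes their Gram matrix as a random matrix plus an independent Wishart matrix with $d-p-n$ degrees of freedom. Join the corresponding Gaussian rows to the group and rotate at random. It is then enough to compare

$$M^{(u)}=VX^{(u)}+\Gamma,\qquad u=1,2,$$

where $\Gamma$ is a standard Gaussian $N\times n$ matrix and $N=d-n$.

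**Cancellation.** For independent columns $x,y$ distributed as those of $X^{(u)},X^{(v)}$, put

$$F_{uv}(\rho)=Ee^{3x'\rho y},\qquad J=F_{11}^n-F_{12}^n-F_{21}^n+F_{22}^n.$$

By sub-Gaussianity, the degree $j$ term in the power series of $F_{uv}$ is at most $(C\|\rho\|)^j$ in absolute value. We work on $\|\rho\|\le\rho_0$ for a small constant $\rho_0$. Let $\bar J(\rho)$ be the average of $J(O\rho)$ over orthogonal $O$.

The Gram matrix of $X^{(u)}$ is a sum of independent row contributions. Its cumulants of order at most three are affine functions of the sums (3), so they agree for $u=1,2$. The average of $(\operatorname{tr}X'O\rho\tilde X)^j$ over $O$ is zero for odd $j$. For even $j$ it is an orthogonally invariant polynomial in $X$, hence a polynomial of degree $j/2$ in $X'X$. Therefore $\bar J$ is even and has no terms of degree below eight.

The columns have a common covariance $\sigma^2I$. Thus $F_{uv}=F_0(1+w_{uv})$, where $F_0=1+\frac92\sigma^4|\rho|^2$ is invariant under $O$ and $w_{uv}$ starts at degree three. The series $\bar J/F_0^n$ is also even with no terms of degree below eight. In the binomial expansion of $(1+w_{uv})^n$, the even terms of degree at least eight total at most

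$$C\big(n^2\|\rho\|^8+n^3\|\rho\|^{10}+n^4\|\rho\|^{12}e^{Cn\|\rho\|^3}\big).$$

It follows that

$$|\bar J(\rho)|\le Cn^2\|\rho\|^8e^{Cn\|\rho\|^2}.\tag{4}$$

**Truncation.** For some constant $B'$, we have $Ee^{|X^{(u)}|^2/B'}\le2^n$. Take $3\rho_0\le1/B'$. Replace $X^{(u)}$ by zero when $|X^{(u)}|^2>\eta N$, an event of probability at most $2^ne^{-\eta N/B'}$. The density of the modified $M^{(u)}$ relative to $\gamma$ is

$$L_u(M)=E\exp\big(\langle VX^{(u)},M\rangle-|X^{(u)}|^2/2\big).$$

Define $L_u^*$ in the same way, with the modified $X^{(u)}$ multiplied by $\sqrt3$. With a tilde denoting an independent copy,

$$\int L_u^*L_v^*\,d\gamma=E\exp\big(3\operatorname{tr}X^{(u)\prime}\rho\tilde X^{(v)}\big).$$

The region $\|\rho\|>\rho_0$ contributes at most $Ce^{3\eta N-c\rho_0^2N}$. We choose $\eta$ to make this exponentially small. On $\|\rho\|\le\rho_0$, the untruncated integrand has second moment at most $4^n$. By Cauchy–Schwarz, undoing the truncation there costs $Ce^{-cN}$. So (2), (4) and $F_{11}\le e^{C\|\rho\|^2}$ give

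$$\|L_1^*-L_2^*\|_2^2\le Cn^2N^{-4},\qquad\|L_1^*\|_2^2\le1+Cn/N\le9/8.$$

**Hellinger distance.** The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps $L_u^*$ to $L_u$. Hence $\|L_1-L_2\|_4^2\le Cn^2N^{-4}$ and $\operatorname{Var}L_1\le1/8$. By the inequalities of Chebyshev and Markov,

$$\gamma\{L_1\le1/2\}\le1/2,\qquad\gamma\{L_1\le4\}\ge3/4.$$

Since $\log L_1$ is convex, Ehrhard's inequality gives $\gamma\{L_1\le e^{-u}/2\}\le\Phi(-cu)$ for $u\ge0$. Thus $\|1/L_1\|_2\le C$, and

$$\int(\sqrt{L_1}-\sqrt{L_2})^2d\gamma\le\|L_1-L_2\|_4^2\,\|1/L_1\|_2\le Cn^2N^{-4}.$$

The truncation changes $H$ by at most $Ce^{-cN}$. Summing over the groups proves (iv). □

### 3.3. Removing the skewness

We first set up a comparison for a single row. Consider an array with $n$ columns and three kinds of rows:

- $N-1$ centered Gaussian rows, with variance $s_l^2\in[1/4,1]$ in column $l$;
- a distinguished row $(\sigma_l\xi_l)_{l\le n}$, where the $\xi_l$ are i.i.d. from some $\nu_i$ and the $\sigma_l$ are signs;
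- further rows with Gram matrix $A$.

The signs may be random and may depend on $A$. The Gaussian entries and the $\xi_l$ are mutually independent and independent of $(A,\sigma)$. Assume $D/4\le N\le d$, and that $s_l=1$ for all but at most $2k$ columns, where $1\le k\le2\log d$.

Rotate the first $N$ rows at random and divide column $l$ by $s_l$. Given $(A,\sigma)$, the resulting matrix $M=[m_1,\dots,m_n]$ has density

$$L_\sigma=E_v\prod_lf_l(\sigma_lv'm_l)$$

relative to $\gamma$. Here $v$ is a uniform unit vector, and $f_l$ is the density of $\xi_l/s_l$ relative to $N(0,1)$. By Lemma 1(ii), $f_l\le C$.

Expand $f_l=\sum_j\alpha_{lj}h_j$ in orthonormal Hermite polynomials. Then $\alpha_{l0}=1$ and $\alpha_{l1}=0$, and $\alpha_{l2}=0$ when $s_l=1$. Since $Eh_j(v'm)h_{j'}(\tilde v'm)=\delta_{jj'}\rho^j$ with $\rho=v'\tilde v$, we have an orthogonal decomposition

$$L_\sigma=\sum_{\mathbf j}\Big(\prod_l\sigma_l^{j_l}\Big)L_{\mathbf j},\qquad
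\|L_{\mathbf j}\|_2^2=E\prod_l\alpha_{lj_l}^2\rho^{j_l}.\tag{5}$$

Let $F_l^+$ and $F_l^-$ be the even and odd parts of $\sum_j\alpha_{lj}^2\rho^j$. On $[-1,1]$,

$$F_l^-=\alpha_{l3}^2\rho^3+O(|\rho|^5),\qquad F_l^+\ge1,\qquad\prod_lF_l^+\le e^{C(k\rho^2+n\rho^4)}.\tag{6}$$

Also $F_l^++|F_l^-|\le e^{C\rho^2}$.

Let $R$ be the probability under which $M$ is standard Gaussian and independent of $A$ and all signs. Put $\mathsf G=A+\operatorname{diag}(s)M'M\operatorname{diag}(s)$. The Gram matrix of the array has density $E_R[L_\sigma\mid\mathsf G]$ relative to the law of $\mathsf G$ under $R$.

**Lemma 2.** *If two such arrays differ only in using sign vectors $\sigma$ and $\sigma'$, their Gram matrices satisfy*

$$H^2\le3\big\|E_R[L_\sigma-L_{\sigma'}\mid\mathsf G]\big\|_2^2+Ck^4d^{-4}.$$

*Proof.* Fix $\sigma$. Odd functions of $\rho$ have mean zero, so (2), (5) and (6) give

$$\|L_\sigma-1\|_2^2\le C(k/N+n/N^2+n^2/N^3)\le Ck/N.$$

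By Nelson's inequality, the part of $L_\sigma-1$ of degree at most $60$ has eighth moment at most $Ck^4N^{-4}$.

The remaining part has squared norm $\sum_{j>60}b_jE\rho^j$, where $b_j\ge0$ are the coefficients of $\prod_l(F_l^++F_l^-)$. The region $|\rho|\le N^{-2/5}$ contributes at most $N^{-4}\sum_jb_jN^{-j/3}\le CN^{-4}$, by (6). Its complement contributes at most

$$E\big[e^{Cn\rho^2};\,|\rho|>N^{-2/5}\big]\le CN^{-4}.$$

Conditional expectation contracts both norms. So $L=E_R[L_\sigma\mid\mathsf G]$ satisfies $R(L<1/2)\le Ck^4d^{-4}$. Let $L'$ be the other density. Bound $(\sqrt L-\sqrt{L'})^2$ by $2(L-L')^2$ where $L\ge1/2$, and by $|L-L'|\le(L-L')^2+1$ elsewhere. □

We now show that the signs of the columns are hidden. An *array of level $k$* has between $D/2-k$ and $D$ Gaussian rows, with variance $s_l^2$ in column $l$. It also has some of the non-Gaussian rows of $\tilde Z$, whose entries are multiplied by signs. Its columns are of three types.

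- At most $k$ columns are *exposed*. Each has an arbitrary deterministic pattern of signs, and $s_l^2\in[1/4,1]$.
- One column $a$ is the *target*. All its signs equal $\epsilon_a$, and $s_a^2\in\{1/2,1\}$.
- Every other column $b$ is *free*. All its signs equal $\epsilon_b$, and $s_b=1$.

The $\epsilon$'s are independent and uniform. Let $\omega_k$ be the supremum, over arrays of level $k$, of $\|E[\epsilon_a\mid\text{Gram matrix}]\|_2^2$.

**Lemma 3.** $\omega_1\le C/d$.

*Proof.* Fix an array of level $k\le2\log d$. Let $P_\pm$, with densities $p_\pm$, be the laws of its Gram matrix given $\epsilon_a=\pm1$. The quantity to be bounded is

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(P_+,P_-).$$

Pass from $P_+$ to $P_-$ by changing the signs in column $a$ one at a time. There are at most $d$ steps. At each step apply Lemma 2, using all the Gaussian rows.

**The main term.** In (5), the difference $L_\sigma-L_{\sigma'}$ retains twice the terms with $j_a$ odd. Single out those with $j_a=j_b=3$ for one free column $b$ and all other indices zero. Then

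$$L_\sigma-L_{\sigma'}=c_*\sum_{b\text{ free}}\epsilon_b\Lambda(m_a,m_b)+2\Delta,\qquad
\Lambda(x,y)=E_v\,h_3(v'x)h_3(v'y),\tag{7}$$

where $|c_*|\le C$ and

$$\|\Delta\|_2^2=E\Big[F_a^-\prod_{l\ne a}(F_l^++F_l^-)\Big]-\sum_{b\text{ free}}\alpha_{a3}^2\alpha_{b3}^2E\rho^6.$$

Only terms of the product with an odd number of factors $F_l^-$ have nonzero mean. Apply (6) to those with one such factor, and bound the rest in absolute value. This gives

$$\|\Delta\|_2^2\le CE\big[(k\rho^6+nk\rho^8+n^2\rho^{10}+n^3\rho^{12})e^{Cn\rho^2}\big]\le Ckd^{-3}.\tag{8}$$

**Revealing one Gaussian row.** Work under $R$. Write $m_a=(\zeta+\tilde\zeta)/\sqrt2$, with $\zeta,\tilde\zeta$ independent standard Gaussian vectors. Then $E[\Lambda(\zeta,m_b)\mid M]=2^{-3/2}\Lambda(m_a,m_b)$. So, at the cost of a constant factor, we may replace $m_a$ by $\zeta$ in the sum in (7) before conditioning on $\mathsf G$.

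Let $y=M'\zeta/|\zeta|$. Let $M^\perp$ consist of the coordinates of the columns of $M$ in an orthonormal basis of $\zeta^\perp$. It is independent of $(\zeta,y)$ and has $N-1$ Gaussian rows, with the variance of column $a$ halved. Define $\mathsf G^\perp$ as $\mathsf G$ with $M^\perp$ in place of $M$. Then $\mathsf G$ is a function of $(y,\mathsf G^\perp)$.

The function $\Lambda(\zeta,\cdot)$ has pure Hermite degree three and is invariant under orthogonal maps fixing $\zeta$. Hence

$$\Lambda(\zeta,m_b)=A_1(\zeta)h_3(y_b)+A_2(\zeta)\,y_b\,q(m_b^\perp),\qquad q(x)=\frac{|x|^2-(N-1)}{\sqrt{2(N-1)}},$$

with $E(A_1^2+A_2^2)=E\Lambda^2=E\rho^6\le Cd^{-3}$. For free $b$, the variables $y_b$ and $h_3(y_b)$ form an orthonormal family, independent of $(\zeta,M^\perp,A,\epsilon)$. Conditioning on $(\zeta,y,\mathsf G^\perp)$ gives

$$\Big\|E_R\Big[\sum_b\epsilon_b\Lambda(\zeta,m_b)\Bigm|\mathsf G\Big]\Big\|_2^2
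\le\frac C{d^3}\sum_b\Big(\|E_R[\epsilon_b\mid\mathsf G^\perp]\|_2^2+\|E_R[\epsilon_bq(m_b^\perp)\mid\mathsf G^\perp]\|_2^2\Big).\tag{9}$$

For each $b$ separately, repeat the operation with $m_b^\perp=(\zeta_b+\tilde\zeta_b)/\sqrt2$. Reveal $\zeta_b$ and the row in its direction. What remains is independent of the revealed variables and has $N-2$ Gaussian rows, one fewer than the original array. It is an array of level $k+1$, with $a$ exposed and $b$ as target.

Thus the first squared norm on the right of (9) is at most $\omega_{k+1}$. Since $q(m_b^\perp)=2E[q(\zeta_b)\mid m_b^\perp]$ and $Eq(\zeta_b)^2=1$, the second is at most $4\omega_{k+1}$.

**The recursion.** By Lemma 2 and (7)–(9), each step has $H^2\le Cd^{-3}(k+n\omega_{k+1})$. The triangle inequality yields

$$\omega_k\le\frac{Ck}d+\frac{Cn}d\,\omega_{k+1}\le\frac{Ck}d+e^{-1}\omega_{k+1}.$$

Iterate up to $k=\lfloor2\log d\rfloor$ and use $\omega_{k+1}\le1$. □

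Let $\tilde G^\pm$ and $\tilde G^\circ$ be formed from $\tilde Z$ as in Section 1. Let $G^s$ be the Gram matrix obtained by giving every entry of $\tilde Z$ its own independent uniform sign.

**Lemma 4.** $H(\tilde G^\pm,G^s)\le Cn/d$ *and* $H(\tilde G,G^s)\le C(n\beta d^{-3/2}+n/d)$.

*Proof.* Take $\epsilon$ uniform for the first bound, and $\epsilon=(1,\dots,1)$ for the second. In one non-Gaussian row $i$ at a time, replace $\epsilon$ by fresh uniform signs. Apply Lemma 2 with $k=1$ and $N=\lfloor D/2\rfloor$, leaving the other Gaussian rows in $A$.

Here $F_l^\pm=F^\pm$ does not depend on $l$. Condition on $(A,M)$. By (5), the squared norm in Lemma 2 is at most

$$\sum_{S\ne\emptyset}\Big\|E\Big[\prod_{l\in S}\epsilon_l\Bigm|A\Big]\Big\|_2^2\;E\big[(F^-)^{|S|}(F^+)^{n-|S|}\big].$$

Sets of odd size contribute zero. Sets of size at least four contribute at most $Cn^4d^{-6}$. Put $\omega=\max_{a\ne b}\|E[\epsilon_a\epsilon_b\mid A]\|_2^2$. Since $\alpha_{l3}^2=\kappa_3(\nu_i)^2/6$, the step has

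$$H^2\le C\big(n^2\omega\,\kappa_3(\nu_i)^4d^{-3}+n^2d^{-4}\big).$$

Use $\omega\le1$, take square roots and sum over $i$ to get the second bound.

For uniform $\epsilon$, reveal $\epsilon_b$ and the rows already symmetrized. What remains of $A$ is the Gram matrix of an array of level one. So $\omega\le\omega_1\le C/d$, and the first bound follows. □

### 3.4. From symmetric rows to uniform directions

**Lemma 5.** $H(G^s,\tilde G^\circ)\le Cn/d$.

*Proof.* Put the Gaussian rows first. For $D\le N\le d$, give the first $N$ coordinates of each symmetrized column an independent uniform direction, keeping their length. The Gram matrix has the law of $G^s$ at $N=D$, and that of $\tilde G^\circ$ at $N=d$. We show that the step from $N-1$ to $N$ costs at most $Cn/N^2$.

Let $z$ be the $N$th coordinate of a column, $T$ the sum of squares of the preceding coordinates, and $S=z^2+T$. Condition every column on $z^2\le N/32$ and $S\ge N/2$. By Bernstein's inequality, this changes both laws by at most $Ce^{-cN}$. Now $x=z/\sqrt S$ satisfies $|x|\le1/4$, and $Ee^{8z^2}\le C$ by the choice of $t$.

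For a uniform unit vector $\theta\in\mathbb R^N$ and unit vectors with $v'\tilde v=\rho$, the densities of $v'\theta$ and $(v'\theta,\tilde v'\theta)$ are

$$g(x)=c_N(1-x^2)^{(N-3)/2},\qquad g_\rho(x,\tilde x)=\frac{(N-2)(1-Q)_+^{(N-4)/2}}{2\pi\sqrt{1-\rho^2}},$$

where $c_N\asymp\sqrt N$ and $Q=(x^2+\tilde x^2-2\rho x\tilde x)/(1-\rho^2)$.

Apply a common random rotation, which sends the $N$th axis to a uniform $v$. Given $v$, a column $\sqrt S\theta$ before the step has density $p(v'\theta\mid S)/g(v'\theta)$ relative to a column after it. Here $p(\cdot\mid S)$ is the conditional density of $x$. Bounding $H^2$ by the $\chi^2$ divergence gives

$$H^2\le EF(\rho)^n-1,\qquad F(\rho)=E\frac{g_\rho(x,\tilde x)}{g(x)g(\tilde x)},\tag{10}$$

where $x,\tilde x$ are conditionally independent given $S$. Also $EF(\rho)=1$, and $F$ is even because $z$ is symmetric.

For real $\rho$, the ratio in (10) is at most $C(1-\rho^2)^{-1/2}e^{N(x^2+\tilde x^2)}$. For complex $|\rho|\le1/2$ we have $|Q|\le2(x^2+\tilde x^2)\le1/4$. There the ratio is analytic, with modulus at most $Ce^{2N(x^2+\tilde x^2)}$. By Jensen's inequality, $Ee^{2N(x^2+\tilde x^2)}\le Ee^{8z^2}\le C$. Therefore

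$$F(\rho)=1+b_0+b_2\rho^2+O\big(\rho^4(1-\rho^2)^{-1/2}\big),\qquad-1<\rho<1.\tag{11}$$

To estimate $b_2$, note that given $v'\theta=x$ and $\tilde v'\theta=\tilde x$, the mean of $N\rho^2-1$ is $(Nx^2-1)(N\tilde x^2-1)/(N-1)$. Hence

$$E[F(\rho)(N\rho^2-1)]=\frac{\|E[Nx^2-1\mid S]\|_2^2}{N-1}.\tag{12}$$

We claim that the numerator is $O(1/N)$. In the identity $Nx^2-1=(z^2-1)+z^2(N-S)/S$, the last term has second moment $O(1/N)$.

For the first term, condition for the moment only on $z^2\le N/32$. Then $z$ and $T$ are independent and $Ez^2=1+O(e^{-cN})$. The variable $T$ has an independent $\chi^2_D$ summand, whose Fisher information for location is $1/(2D-8)$. Thus $H(T+u,T+u')\le C|u-u'|/\sqrt N$. For an independent copy $\tilde z$ and any square integrable $f$, Cauchy–Schwarz gives

$$|\operatorname{Cov}(z^2,f(S))|=\tfrac12\big|E(z^2-\tilde z^2)\{f(z^2+T)-f(\tilde z^2+T)\}\big|\le CN^{-1/2}\|f(S)\|_2.$$

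So $\operatorname{Var}E[z^2\mid S]\le C/N$. Further conditioning on $S\ge N/2$ leaves $E[z^2\mid S]$ unchanged and at most doubles second moments. This proves the claim.

Since $E\rho^2(N\rho^2-1)=3/(N+2)-1/N\asymp1/N$, equations (11) and (12) give $b_2=O(1/N)$. Then $EF=1$ gives $b_0=O(N^{-2})$. Hence $|F-1|\le C(N^{-2}+\rho^4)(1-\rho^2)^{-1/2}$. By Taylor's formula,

$$\begin{aligned}
EF^n-1&\le n^2E\big[(F-1)^2\max(1,F)^{n-2}\big]\\
&\le Cn^2\sqrt N\int_{-1}^1(N^{-2}+\rho^4)^2(1-\rho^2)^{(N-3-n)/2}e^{Cn\rho^2}d\rho\le Cn^2N^{-4}
\end{aligned}$$

for $n\ge2$. For $n=1$ the left side is zero. Summing over $N$ completes the proof. □

*Proof of the upper bounds in Theorem 2.* Both $G^\pm$ and $G^\circ$ are obtained from $G$ by fixed randomized maps. So Lemma 1 also bounds $H(G^\pm,\tilde G^\pm)$ and $H(G^\circ,\tilde G^\circ)$ by $Cn/d$. Combine this with Lemmas 4 and 5. □

### 3.5. Lower bounds

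This argument uses only independence, standardization and bounded twelfth moments. For $\ell\in\{3,4,6\}$, let $\Psi(x)$ be the projection of $x^{\otimes\ell}$ onto the traceless symmetric tensors. Put

$$\phi(x,y)=\langle\Psi(x),\Psi(y)\rangle,\qquad T=\sum_{a<b}\phi(Z_a,Z_b),\qquad\mathsf m=E\Psi(Z_1).$$

The kernel $\phi$ is $(|x||y|)^\ell$ times the monic Gegenbauer polynomial of the cosine, whose coefficient of degree $\ell-2j$ is $O(d^{-j})$. Thus $T$ is a function of the Gram matrix, and for even $\ell$ it is unaffected by signs. Its mean is $\binom n2|\mathsf m|^2$ under $G$ and zero under $G^\circ$. Under either law, Rosenthal's inequality gives

$$E\phi^2\le C\big\{E(Z_1'Z_2)^{2\ell}+d^{-\ell}(E|Z_1|^{2\ell})^2\big\}\le Cd^\ell.$$

Since $E\phi^2$ is the squared Hilbert–Schmidt norm of $E\,\Psi\otimes\Psi$, we have $E\langle\mathsf m,\Psi\rangle^2\le C|\mathsf m|^2d^{\ell/2}$. Put $u=n|\mathsf m|^2d^{-\ell/2}$. The two means of $T$ differ by $\Delta\ge nd^{\ell/2}u/4$. By Hoeffding's variance formula, both variances $v_1,v_2$ are at most $Cn^2d^\ell(1+u)$. Center $T$ midway between its means and apply Cauchy–Schwarz:

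$$H^2\ge\frac{\Delta^2}{2v_1+2v_2+\Delta^2}\ge c\min(1,u^2).\tag{13}$$

If $u\to\infty$, Chebyshev's inequality shows that $T$ separates the two laws.

A harmonic homogeneous polynomial $P$ of degree $\ell$ is a traceless tensor, so $|\mathsf m|\ge|EP(Z_1)|/|P|$. We make three choices.

- For $\ell=3$, take $P=\sum_i\kappa_{3,i}(x_i^3-3x_ix_{i+1}^2)$, with cyclic indices. Then $EP=\beta$ and $|P|^2\le C\beta$, so $u\ge cn\beta d^{-3/2}$.
- For i.i.d. entries with $\kappa_4\ne0$, take $P=\sum_{i<d}(x_i^4-6x_i^2x_{i+1}^2+x_{i+1}^4)$. Then $EP=2(d-1)\kappa_4$ and $|P|^2\le Cd$, so $u\ge cn/d$.
- For i.i.d. entries with $\kappa_3\ne0$, multiply two cubics of the first kind, built on disjoint halves of the coordinates. The product is harmonic, with $EP\ge cd^2$ and $|P|\le Cd$. With $\ell=6$, again $u\ge cn/d$.

By (13), the first choice completes the proof of Theorem 2. Together, the three give all lower bounds in Theorem 1. Its upper bounds follow from Theorem 2 under (a1), and from Appendix A under (a2). □

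## 4. PCA under the spiked covariance model

Consider data in dimension $m+d$ of the form

$$X=U\begin{pmatrix}W'\\ \tau Z\end{pmatrix}.$$

Here $U=[u_1,\dots,u_{m+d}]$ is orthogonal. The $n\times m$ matrix $W$ holds the scores on the $m$ spike directions. Its rows are i.i.d. and independent of $Z$. The boundary case of [2] corresponds to score variances of order $d$.

Let $\hat\lambda_i$ be the nonzero eigenvalues of $XX'/n$. Choose the eigenvectors $\hat u_i$ uniformly among the possible orthonormal choices, so that their signs are random. The *spherical model* is obtained by replacing each $Z_a$ with $|Z_a|\theta_a$.

**Theorem 3.** *Let $Z$ satisfy the assumptions of Theorem 2, or have i.i.d. standardized entries satisfying (a2) with $n\le d^{1-\varepsilon}$. Consider the joint law of all $\hat\lambda_i$ and all $\hat u_i'u_j$, $j\le m$. Its Hellinger distance from the corresponding law in the spherical model is at most*

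*(i) $Cn/d$, if a row of $W$ has the same law as its negative;*

*(ii) $C(n\beta d^{-3/2}+n/d)$, for arbitrary scores.*

*The constant does not depend on $m$, $\tau$, $U$ or the law of the scores.*

*Proof.* We have $X'X=WW'+\tau^2G$. If $\hat v_i$ are its eigenvectors and $W_j$ is the $j$th column of $W$, then $\hat u_i'u_j=(n\hat\lambda_i)^{-1/2}\hat v_i'W_j$. So the quantities in question are a randomized function of $(W,G)$, and (ii) follows from (1).

Let $\mathsf E=\operatorname{diag}(\epsilon_a)$. Replacing $X$ by $X\mathsf E$ leaves $XX'$ unchanged and turns $(W,G)$ into $(\mathsf EW,G^\pm)$. For symmetric scores, $\mathsf EW$ has the law of $W$ and is independent of $G^\pm$. The first bound in (1) gives (i). □

In particular, the bounds apply jointly to all the canonical angles and subspace distances studied in [2]. They are uniform over spike strengths, so one statement covers consistency, strong inconsistency and the boundary between them.

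*Remark 2.* The cosines in $G^\circ$ have exactly the law they have for Gaussian data. Under Theorem 2, every rotation invariant statistic of the lines spanned by the noise vectors therefore has its Gaussian distribution up to $Cn/d$. An example is the full spectrum of $\sum_aZ_aZ_a'/|Z_a|^2$. The bounds (1) also persist when the columns are multiplied by random scale factors independent of $Z$.

*Remark 3.* We assume independent noise components with equal variances. This is stronger than the $\rho$-mixing and sphericity conditions used in [2] for fixed $n$. We do not determine the limit of the distance when $n/d$ tends to a positive constant, nor whether symmetry of the scores is needed in Theorem 3(i).

## Appendix A. Laws without a Gaussian component

We reduce (a2) to (a1) by moment matching in the manner of [7]. The required smoothness comes from splitting off a smooth component and integrating by parts, as in [19].

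**Lemma 6.** *Let two standardized laws satisfy (a2) and have the same first $2r$ moments. For $n\le cd$, the total variation distance between the corresponding Gram matrices is at most $Cnd(n/d)^{r/2}$. The constants depend only on $r$ and the two laws.*

*Proof.* Replace the entries one at a time, finishing each column before starting the next. Let $z_i$ be the entries of the current column, and $y_i\in\mathbb R^{n-1}$ the rest of row $i$. Given the $y_i$, the Gram matrix is a function of $\sum_i(z_iy_i,z_i^2)$.

By (a2), we may generate each $z_i$, with a fixed probability $\pi>0$, from a density $f_i$ that is an affine image of the density proportional to $(1-x^2)_+^6$. Outside an event of probability $Ce^{-cd}$, we can select $r$ disjoint sets of $q=\lfloor\pi d/(2r)\rfloor$ such indices, avoiding the entry being replaced.

We use [20, Theorem 3.1]: if $y_1,\dots,y_q\in\mathbb R^p$ are i.i.d., $Ey_1y_1'=I$, and $E(v'y_1)^4\le h^2|v|^4$ for all $v$, then with probability at least $1-\delta$,

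$$q^{-1}\sum_iy_iy_i'\succeq\Big(1-7h\sqrt{(p+2\log(2/\delta))/q}\Big)I.$$

So, outside another event of probability $Ce^{-cd}$, the matrix $Y$ with rows $y_i'$ from any one selected set has $Y'Y\succeq cdI$. Condition on everything except the $z_i$ in these sets and the entry being replaced.

For one set, write $z$ for its entries and $S=(Y'z,|z|^2)$. We claim that, for smooth $\varphi$ with bounded derivatives and any direction $e=(w,s)$,

$$|E\,\partial_e\varphi(S)|\le Cd^{-1/2}|e|\,\|\varphi\|_\infty.\tag{A.1}$$

Let $P$ be the projection onto $\ker Y'$, of rank $k\asymp d$. Put $b=Y(Y'Y)^{-1}w$ and $\alpha=s/2-z'b$. Then $|b|\le C|e|/\sqrt d$ and $|\alpha|\le C|e|$. The derivative of $S$ along the vector field $b+\alpha Pz/|Pz|^2$ is $e$. With $\psi_i=(f_i'/f_i)(z_i)$, integration by parts gives

$$E\,\partial_e\varphi(S)=-E\,\varphi(S)\Big(\psi'b+\alpha\,\frac{k-2+\psi'Pz}{|Pz|^2}\Big).$$

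The singularity is integrable because the density is bounded and $k>4$.

We have $E\psi_i=0$, $E\psi_iz_i=-1$ and $E\psi_i^4\le C$. Independence then gives $E(\psi'b)^2\le C|b|^2$ and $E(k-2+\psi'Pz)^2\le Cd$. Integration by parts against $Pz/|Pz|^4$ gives

$$(k-4)E|Pz|^{-4}=-E\frac{\psi'Pz}{|Pz|^4}\le(E|\psi|^4)^{1/4}(E|Pz|^{-4})^{3/4}.$$

Hence $E|Pz|^{-4}\le Cd^{-2}$, and (A.1) follows by Cauchy–Schwarz.

Apply (A.1) once to each of the $r$ independent sums $S_1,\dots,S_r$. For $|\varphi|\le1$, the function $x\mapsto E\varphi(x+S_1+\dots+S_r)$ has $r$th derivative in direction $e$ at most $(C|e|/\sqrt d)^r$. Expand it about zero to order $r-1$, and evaluate at the contribution $x=(z_iy_i,z_i^2)$ of the entry being replaced. The polynomial terms have the same mean under both laws. The remainder has mean at most $Cd^{-r/2}E|x|^r\le C(n/d)^{r/2}$. Smooth test functions determine total variation, so summing over the $nd$ entries proves the lemma. □

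Now let $\mu$ satisfy (a2), and take an integer $r\ge\max(2,8/\varepsilon)$. As in Lemma 1, the vector of its first $2r$ moments is interior to the convex hull of the moment curve. It remains so when the second cumulant is lowered by a small $t_0$ and the others are kept fixed. Hence some finitely supported law, convolved with $N(0,t_0)$, matches $2r$ moments of $\mu$. This law satisfies both (a1) and (a2), and has the same $\kappa_3$.

For $n\le d^{1-\varepsilon}$, Lemma 6 bounds the total variation distance between the two Gram matrices by $Cd^{-2}$. Their Hellinger distance is therefore at most $C/d$. The same holds after forming $G^\pm$ or $G^\circ$. Thus (1) transfers to $\mu$, which completes the proofs of Theorems 1 and 3.

## References

[1] P. Hall, J. S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

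[2] S. Jung, A. Sen, J. S. Marron, Boundary behavior in high dimension, low sample size asymptotics of PCA, J. Multivariate Anal. 109 (2012) 190–203.

[3] D. Shen, H. Shen, H. Zhu, J. S. Marron, The statistics and mathematics of high dimension low sample size asymptotics, Statist. Sinica 26 (2016) 1747–1770.

[4] W. Wang, J. Fan, Asymptotics of empirical eigenstructure for high dimensional spiked covariance, Ann. Statist. 45 (2017) 1342–1374.

[5] W. Seo, Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix, arXiv:2604.26178 (2026).

[6] A. Bernstein, L. R. Goldberg, N. Gunther, A. N. Kercheval, T. Lan, Y. Lin, D. Yao, Principal component error in high-dimensional factor models, arXiv:2609.20550 (2026).

[7] T. Tao, V. Vu, Random covariance matrices: universality of local statistics of eigenvalues, Ann. Probab. 40 (2012) 1285–1315.

[8] A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin, On the principal components of sample covariance matrices, Probab. Theory Related Fields 164 (2016) 459–552.

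[9] S. Bubeck, J. Ding, R. Eldan, M. Z. Rácz, Testing for high-dimensional geometry in random graphs, Random Structures Algorithms 49 (2016) 503–532.

[10] T. Jiang, D. Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, J. Theoret. Probab. 28 (2015) 804–847.

[11] S. Bubeck, S. Ganguly, Entropic CLT and phase transition in high-dimensional Wishart matrices, Int. Math. Res. Not. (2018) 588–606.

[12] I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, Proc. FOCS (2017) 73–84.

[13] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, Ann. Statist. 46 (2018) 2416–2451.

[14] G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab. 46 (2018) 1441–1454.

[15] E. Abbe, E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. 30 (2020) 1066–1090.

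[16] E. Giné, Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms, Ann. Statist. 3 (1975) 1243–1266.

[17] E. Nelson, The free Markoff field, J. Funct. Anal. 12 (1973) 211–227.

[18] A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand. 53 (1983) 281–301.

[19] V. Bally, L. Caramellino, Asymptotic development for the CLT in total variation distance, Bernoulli 22 (2016) 2442–2485.

[20] R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903 (2013).
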